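# Oracle Estimation of Approximate Factor Models without Sparsistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the loadings of a high dimensional approximate factor model under the identification restriction of maximum likelihood, namely that $\Lambda'\Sigma^{-1}\Lambda$ be diagonal. When the error covariance $\Sigma$ is sparse, the existing inferential theory requires its nonzero correlations to be large enough to be located. We ask how large they really have to be. Suppose the errors are Gaussian, with on average $d=T^{o(1)}$ non-negligible correlations per row, each of size at least $\theta$. The critical size is $\theta_*=\sqrt{2\log d/(\pi T)}$, which does not involve the dimension. Above $\theta_*$, and provided $T\theta^2\to\infty$, the loadings can be estimated as if the factors were observed, even when the sparsity pattern cannot be recovered. If $d\to\infty$ and $\theta/\theta_*\to x<1$, no estimator is uniformly root-$T$ consistent, and the minimax rate is $T^{-1/2}d^{\mathcal E(x)+o(1)}$, where $\mathcal E(x)=\frac4\pi\int_x^1\sqrt{1-s^2}\,\mathrm ds$. Both bounds come from the explicit solution of an obstacle problem in the complex plane.

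## 1 Introduction

A panel of $N$ series observed over $T$ periods is often summarized by the factor model

$$y_t=\Lambda f_t+u_t,\qquad t\le T. \tag{1.1}$$

Here $\Lambda=(\lambda_1,\dots,\lambda_N)'$ is the $N\times r$ matrix of loadings, $f_t$ is the vector of unobserved factors, and the error $u_t$ has covariance $\Sigma$. Individual factors acquire a meaning only after a rotation has been fixed. Maximum likelihood fixes it by requiring $\Lambda'\Sigma^{-1}\Lambda$ to be diagonal (Lawley and Maxwell 1971). Unlike the principal components restriction, this defines factors that do not depend on the units of the series.

Bai and Liao (2012) developed inference on these loadings for sparse, non-diagonal $\Sigma$. Under sparsity alone they obtained the rate $m_N\omega_T$, where $m_N$ is the largest number of nonzero entries in a row and $\omega_T=N^{-1/2}+\sqrt{\log N/T}$. For root-$T$ asymptotic normality they assumed in addition that the non-negligible entries are much larger than $\omega_T$. Thresholding then recovers the sparsity pattern, a property known as *sparsistency*. It is natural to ask whether this assumption is a feature of the proof or of the problem.

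We show that a minimum correlation is necessary, but that it is far smaller than sparsistency requires. Let $d$ be the average number of non-negligible correlations in a row, and let $\theta$ be a lower bound on their size. Define

$$\theta_*=\sqrt{\frac{2\log d}{\pi T}},\qquad \mathcal E(x)=\frac4\pi\int_x^1\sqrt{1-s^2}\,\mathrm ds=1-\frac2\pi\Big(\arcsin x+x\sqrt{1-x^2}\Big). \tag{1.2}$$

For Gaussian errors and $d=T^{o(1)}$ we prove the following.

1. If $T\theta^2\to\infty$ and $\liminf\theta/\theta_*>1$, there is an estimator that is asymptotically equivalent to the regression of $y_t$ on the true factors. For bounded $d$, the case treated by Bai and Liao, the condition $T\theta^2\to\infty$ is necessary and sufficient.
2. If $d\to\infty$ and $\theta/\theta_*\to x\in[0,1)$, the minimax rate is $T^{-1/2}d^{\mathcal E(x)+o(1)}$.

The literature on inference in large factor models is extensive; see Barigozzi (2023) for a review of likelihood methods. Bai (2003) and Fan, Yan and Zheng (2024) study principal components, whose rotation does not involve $\Sigma$. The restrictions of Bai and Li (2012, 2016) involve only its diagonal. Bai and Liao (2013) extend the analysis of weighted averages of $\widehat\Sigma^{-1}-\Sigma^{-1}$ to weighted principal components and panel regressions, and still require a minimum signal of order $\omega_T$. We know of no lower bound for the loadings that reflects the dependence of the rotation on $\Sigma$.

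Our problem is also related to the estimation of functionals under sparsity (Fan, Rigollet and Wang 2015; Collier, Comminges and Tsybakov 2017). Its closest relative is the estimation of the null mean in a sparse Gaussian sequence (Cai and Jin 2010; Carpentier et al. 2021; Kotekal and Gao 2024). Kotekal and Gao find the exact order of the risk for arbitrary nonzero shifts. This is the analogue, for independent observations, of our endpoint $x=0$. These papers do not give the dependence on a minimum signal. Our lower bound uses the duality between approximation and moment matching, as in Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2019).

Section 2 describes the model. Section 3 constructs the estimator and states the upper bounds, and Section 4 states the lower bounds. Section 5 gives examples and Section 6 concludes. The appendices contain the proofs.

**Notation.** We write $\|A\|$, $\|A\|_F$, $\|A\|_1$, $\|A\|_{\max}$ and $\|A\|_{2,\infty}$ for the spectral norm, the Frobenius norm, the largest absolute row sum, the largest absolute entry and the largest Euclidean row norm. The variable $Z$ is standard normal. Positive constants $c,C$ may change from line to line. In upper bounds, the symbols $O_p$, $o_p$ and $T^{o(1)}$ are uniform over the parameter space.

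## 2 Approximate Factor Models

### 2.1 The model

Write (1.1) as $Y=F\Lambda'+U$, where $Y$ is $T\times N$. The factors are treated as parameters. We omit individual effects, which an orthogonal transformation removes at the cost of one observation. Fix $r\ge2$, $M\ge2r$ and $c_0\in(0,1/4)$.

**Assumption 2.1.**

(i) The $u_t$ are independent $N(0,\Sigma)$.

(ii) $\|\Sigma\|_1$, $\|\Sigma^{-1}\|_1$ and $\|\Lambda\|_{2,\infty}$ are at most $M$.

(iii) $T^{1/2+c_0}\le N\le T^{1/c_0}$.

### 2.2 Conditional sparsity

Let $\rho_{ij}=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$. Let $\theta=\theta_T\ge0$, and let $d=d_T\ge2$ be an integer with $\log d=o(\log T)$. Put $m=T^{1/4-c_0}$.

**Assumption 2.2.** The off-diagonal pairs split into symmetric sets $S_U$ and $S_L$ such that:

(i) $S_U$ contains at most $Nd$ pairs, and at most $m$ in any row;

(ii) $|\rho_{ij}|\ge\theta$ on $S_U$;

(iii) $\max_i\sum_{j:(i,j)\in S_L}|\Sigma_{ij}|\le T^{-3/4}$.

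The partition is unknown. It is modeled on that of Bai and Liao (2012), who take $d=O(1)$ and $\theta\gg\omega_T$, and who bound the small entries by their total sum rather than by rows. They allow non-Gaussian and serially dependent errors, which we do not.

### 2.3 Maximum likelihood identification

**Assumption 2.3.** $F'F/T=I_r$ and $Q\equiv N^{-1}\Lambda'\Sigma^{-1}\Lambda=\operatorname{diag}(q_1,\dots,q_r)$. With $q_{r+1}=0$, we have $q_l-q_{l+1}\ge1/M$ for all $l\le r$.

Let $\mathcal P(d,\theta)$ be the set of $(F,\Lambda,\Sigma)$ satisfying Assumptions 2.1–2.3. The loadings are defined up to column signs. With $D$ ranging over diagonal sign matrices, we therefore use the losses

$$\mathcal L_2(A,B)=\min_DN^{-1/2}\|A-BD\|_F\ \le\ \mathcal L_\infty(A,B)=\min_D\|A-BD\|_{2,\infty}.$$

The benchmark is the *oracle* $\Lambda^o=Y'F/T$, whose rows satisfy $\sqrt T(\lambda_j^o-\lambda_j)\sim N(0,\Sigma_{jj}I_r)$.

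Principal components already recover $\Lambda^o$ up to a rotation (Lemma B.1). The difficulty is to find that rotation, which requires estimating $Q$. To first order, $Q$ involves a weighted sum of all the entries of $\Sigma$. Summing the residual covariances does not estimate this sum, because removing the factors shifts each of the $N^2$ entries by $O(1/N)$. Thresholding ignores that shift, but it also discards the small correlations. We need a rule that is insensitive near zero and almost unbiased beyond $\theta$.

## 3 Two-Step Estimation

Multiply $Y$ on the left by an independent, uniformly distributed $T\times T$ orthogonal matrix. This preserves the model, $Y'Y$ and $\Lambda^o$, and it spreads the factors evenly over the rows. Let $Y_1$ consist of the first $T_1=\lceil T/\log T\rceil$ rows and $Y_2$ of the other $n=T-T_1$ rows.

By the principal components loadings of a sample we mean the top $r$ eigenvectors of its second moment matrix, each multiplied by the square root of its eigenvalue. Denote them by $\widetilde\Lambda$ for $Y$ and by $\widetilde\Lambda_1$ for $Y_1$.

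### 3.1 Step one: a pilot covariance estimator

Let $\widehat\Sigma$ be $Y_1'Y_1/T_1-\widetilde\Lambda_1\widetilde\Lambda_1'$ with its off-diagonal entries hard-thresholded at $\tau=(\log T)^2/\sqrt T$. This is the POET estimator of Fan, Liao and Mincheva (2013). Put

$$s_i^2=\widehat\Sigma_{ii},\qquad P=I_N-\widetilde\Lambda_1(\widetilde\Lambda_1'\widetilde\Lambda_1)^{-1}\widetilde\Lambda_1'.$$

### 3.2 Step two: estimating the rotation

Let $\hat u_i\in\mathbb R^n$ be the $i$th column of $Y_2P$. Given a function $g$, define

$$X_{ij}=\frac{\hat u_i'\hat u_j}{\sqrt n\,s_is_j},\qquad \check\Sigma_{ij}=\frac{s_is_j}{\sqrt n}\,g(X_{ij})\quad(i\ne j),\qquad \check\Sigma_{ii}=\frac{\|\hat u_i\|^2}{n}.$$

With $\widehat\Xi=\widehat\Sigma^{-1}(I_N-P)\widetilde\Lambda$, set

$$\widehat Q=N^{-1}\big(\widehat\Xi'\widetilde\Lambda+\widetilde\Lambda'\widehat\Xi-\widehat\Xi'\check\Sigma\,\widehat\Xi\big). \tag{3.1}$$

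This is the usual one-step correction for a quadratic form in an inverse covariance; see, for example, Fan, Weng and Zhou (2019). Let $\widehat O$ contain the eigenvectors of $\widehat Q$ in decreasing order of the eigenvalues. The estimator is

$$\widehat\Lambda=\widetilde\Lambda\widehat O.$$

If a required inverse does not exist, take $\widehat\Lambda=\widetilde\Lambda$.

### 3.3 Asymptotic analysis

Let $n_0=\lceil4/c_0^2\rceil$ and $\ell=2n_0+1$. Write $k(y)=y-g(y)$.

**Assumption 3.1.** The function $g=g_T$ is odd and smooth, and:

(i) $Eg^{(l)}(Z)=0$ for $0\le l<\ell$;

(ii) $\sup_y(1+|y|)|k^{(l)}(y)|\le T^{o(1)}$ for $0\le l\le\ell$.

Condition (i) makes $g$ insensitive to the shift caused by removing the factors. The accuracy of the estimator is governed by the criterion

$$\mathcal R(g,\mu)=\{Eg'(Z)^2\}^{1/2}+d\sup_{|\nu|\ge\mu}|Ek(\nu+Z)|. \tag{3.2}$$

The first term bounds the noise from the pairs in $S_L$. The second bounds the bias from the pairs in $S_U$.

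**Theorem 3.1.** *Let Assumption 3.1 hold. Suppose $\mu=0$, or $1\le\mu\le(1-\epsilon)\sqrt T\theta$ for a fixed $\epsilon>0$. Then there is a random orthogonal matrix $H$ such that, uniformly over $\mathcal P(d,\theta)$,*

$$\sqrt T\,\|\widehat Q-H'QH\|+\sqrt T\,\mathcal L_\infty(\widehat\Lambda,\Lambda^o)=O_p(\mathcal R(g,\mu))+o_p(1).$$

Appendix A determines how small (3.2) can be made. This yields the next two theorems.

**Theorem 3.2.** *Suppose $T\theta^2\to\infty$ and $\liminf\theta/\theta_*>1$. Then $g$ can be chosen so that, uniformly over $\mathcal P(d,\theta)$,*

$$\mathcal L_\infty(\widehat\Lambda,\Lambda^o)=o_p(T^{-1/2}).$$

*In particular, once the column signs are matched, $\sqrt T(\widehat\lambda_j-\lambda_j)/s_j\to^dN(0,I_r)$ for each $j$.*

**Theorem 3.3.** *Suppose $d\to\infty$ and $\theta/\theta_*\to x\in[0,1]$. For every $\epsilon>0$, $g$ can be chosen so that, uniformly over $\mathcal P(d,\theta)$,*

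$$\mathcal L_\infty(\widehat\Lambda,\Lambda^o)+\mathcal L_2(\widehat\Lambda,\Lambda)=O_p\big(T^{-1/2}d^{\mathcal E(x)+\epsilon}\big).$$

*Moreover, one fixed $g$ gives the rate $O_p(d/\sqrt T)$ on $\mathcal P(d,0)$, whether or not $d\to\infty$.*

**Remark 3.1.**

1. For bounded $d$, Theorem 3.3 gives root-$T$ consistency with no minimum correlation at all. The rate $m_N\omega_T$ of Bai and Liao (2012) involves the largest row count, a factor $\sqrt{\log N}$ and a term $N^{-1/2}$. None of these appears here.

2. The rule that reaches $\theta_*$ is not a shrinkage rule. Suppose $g$ is odd and $0\le g(y)\le y$ for $y\ge0$, as for hard, soft and SCAD thresholding. If $Eg'(Z)=EZg(Z)\le1/2$, then
$$Ek(\mu+Z)=e^{-\mu^2/2}E[k(Z)\sinh(\mu Z)]\ge\mu e^{-\mu^2/2}E[Zk(Z)]\ge\tfrac12\mu e^{-\mu^2/2}.$$
Thus (3.2) can tend to zero for such rules only if $\mu^2\ge2\log d$. For a given $\theta$, they need $\pi$ times as many observations to meet this criterion.

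## 4 Lower Bounds

In this section the infimum is over all estimators, including randomized ones.

**Theorem 4.1.** *Suppose $d\to\infty$ and $\theta/\theta_*\to x\in[0,1)$. For every $\epsilon>0$,*

$$\liminf_{T\to\infty}\ \inf_{\widehat\Lambda}\ \sup_{\mathcal P(d,\theta)}\Pr\Big(\mathcal L_2(\widehat\Lambda,\Lambda)\ge T^{-1/2}d^{\mathcal E(x)-\epsilon}\Big)\ge\frac12 .$$

*The same holds with $\Lambda^o$ in place of $\Lambda$.*

Theorems 3.3 and 4.1 identify the minimax exponent. Since $\mathcal E(x)>0$ for $x<1$, they also show that the constant $2/\pi$ in Theorem 3.2 cannot be lowered. The other condition of that theorem is necessary as well.

**Theorem 4.2.** *If $T\theta^2=O(1)$, there is $c>0$ such that*

$$\liminf_{T\to\infty}\ \inf_{\widehat\Lambda}\ \sup_{\mathcal P(d,\theta)}\Pr\Big(\mathcal L_2(\widehat\Lambda,\Lambda^o)\ge cT^{-1/2}\Big)\ge\frac14 .$$

Finally, $T\theta_*^2=o(\log N)$. Theorem 3.2 therefore covers a range in which sparsistency is impossible.

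**Theorem 4.3.** *If $\theta>0$ and $T\theta^2=o(\log N)$, no estimator recovers the zero pattern of $\Sigma$ with probability tending to one uniformly over the members of $\mathcal P(d,\theta)$ for which $\Sigma$ vanishes on $S_L$.*

**Remark 4.1.** The covariances used in Theorems 4.1 and 4.2 have entries in $S_L$ with row sums at most $T^{-1+o(1)}$. If $N\le T^{1-c}$, both theorems also hold when these entries are required to be zero; see the end of Appendix C.1.

## 5 Examples

Suppose that $\Sigma$ is banded after an unknown reordering of the series, as for a cross-sectional moving average. Then $d$ is bounded. Correlations of size $(\log T)^{1/4}/\sqrt T$ lie below the threshold $\omega_T$, so the existing limit theory does not apply. Theorem 3.2 nevertheless gives valid confidence intervals of oracle length.

Suppose instead that each series is correlated with about $\log N$ others. The critical correlation is then asymptotic to $\sqrt{2\log\log N/(\pi T)}$. Below it, the best possible error exceeds $T^{-1/2}$ by the factor $(\log N)^{\mathcal E(x)+o(1)}$. Table 1 evaluates the exponent from (1.2).

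**Table 1. The minimax exponent**

| $x=\lim\theta/\theta_*$ | 0 | 0.2 | 0.4 | 0.6 | 0.8 | 1 |
|---|---|---|---|---|---|---|
| $\mathcal E(x)$ | 1 | 0.747 | 0.505 | 0.285 | 0.104 | 0 |

## 6 Conclusion

Under the maximum likelihood restriction, the loadings depend on correlations that are too small to be located individually. Oracle inference does not require locating them. It does require a lower bound on their size, and the sharp bound is $\sqrt{2\log d/(\pi T)}$, together with $T\theta^2\to\infty$. Below that bound, the loss is governed by the tail of the semicircle law.

The results are asymptotic, assume Gaussian errors that are independent over time, and use a function $g$ that depends on $(d,\theta)$. We have not determined the factor $d^{o(1)}$, the finer behavior at $\theta\sim\theta_*$, or the constant when $d$ is a power of $T$.

## Appendix A. Proofs for an Extremal Problem

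In this appendix $z=z_1+iz_2$ is complex, and

$$x\in(0,1],\qquad \sigma=1/x,\qquad L=\pi\sigma^2/2,\qquad I=\{z\in\mathbb R:|z|\ge1\}.$$

Both bounds are derived from one subharmonic function, which lies below $|z|^2/2$ and equals $-L$ on $I$.

**Lemma A.1.** *There is a continuous $v:\mathbb C\to\mathbb R$ such that $G(z)=v(z^2)$ has the following properties.*

*(i) $-L\le G\le|z|^2/2$, $G=-L$ on $I$, and $G(0)=-L\mathcal E(x)$.*

*(ii) $G$ is subharmonic. Off $I$ it is $C^1$, with $|\nabla G|\le C|z|$ for $|z|\ge2$.*

*(iii) If $x=1$, then $G-|z|^2/2$ and its gradient vanish on the imaginary axis.*

*(iv) If $x<1$ and $\epsilon>0$, there is $K>1$ with the following property. Every subharmonic $w$ with $w(\zeta)\le|\zeta|/2$ on $\mathbb C$ and $w\le-L$ on $[1,K^2]$ satisfies $w(0)\le-L\mathcal E(x)+\epsilon$.*

*Proof.* On the strip $\mathbb S=\{\phi=\alpha+it:0\le\alpha\le\pi/4\}$ define

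$$\zeta(\phi)=\frac{1-\sigma^2\sin^22\phi}{\cos^2\phi},\qquad\Psi(\phi)=\sigma^2(2\phi+\sin2\phi)-\tan\phi .$$

The map $p=1+\cos2\phi$ takes $\mathbb S$ onto $\{\operatorname{Re}p\ge1\}$. It is one-to-one except that it identifies $it$ with $-it$. We have $\zeta=2/p+2\sigma^2(p-2)$. This function of $p$ is proper on the half-plane. It is also injective there, since two distinct points with the same image would have product $\sigma^{-2}\le1$.

Hence $\Omega=\zeta(\mathbb S)$ is a closed region bounded by the image of the line $\alpha=\pi/4$, and the line $\alpha=0$ is folded onto $[1,\infty)$. Define

$$v(\zeta(\phi))=\operatorname{Re}\Psi(\phi)-L\quad\text{on }\Omega,\qquad v(\zeta)=|\zeta|/2\quad\text{off }\Omega .$$

(i) Write $s=\sin2\alpha$, $c=\cos2\alpha$ and $b=\cosh2t$. On $\Omega$,

$$v=s\Big(\sigma^2b-\frac1{b+c}\Big)-\sigma^2\Big(\frac\pi2-2\alpha\Big). \tag{A.1}$$

Thus $v\ge-L$, with equality at $\alpha=0$. We have $\pi/2-2\alpha\ge c\ge sc$, $|\sin2\phi|^2=b^2-c^2$ and $2|\cos\phi|^2=b+c$. Therefore

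$$v\le s\,\frac{\sigma^2(b^2-c^2)-1}{b+c}\le s\,\frac{|\zeta|}2\le\frac{|\zeta|}2 .$$

At $\phi_0=\frac12\arcsin x$ we have $\zeta=0$ and $\tan\phi_0=(1-\sqrt{1-x^2})/x$. So $\Psi(\phi_0)=\sigma^2(\arcsin x+x\sqrt{1-x^2})$, which gives $v(0)=-L\mathcal E(x)$.

(ii) Differentiation gives $\zeta'=-2\tan\phi\,\Psi'$. Hence $2\partial_\zeta v=-\frac12\cot\phi$ inside $\Omega\setminus[1,\infty)$. On the line $\alpha=\pi/4$,

$$|p|=b,\qquad\cot\phi=p/|p|,\qquad\zeta=-2\bar p\,(\sigma^2-b^{-2}).$$

It follows that $|\zeta|/2=\sigma^2b-1/b$, which agrees with (A.1). For $\zeta\ne0$ it also follows that $2\partial_\zeta(|\zeta|/2)=-p/(2|p|)$. So the two definitions of $v$ match to first order on $\partial\Omega\setminus\{0\}$.

Moreover $|\nabla G|$ equals $|z||\cot\phi|$ or $|z|$, according to the region, and $\cot\phi$ is bounded on $\mathbb S$ away from $\phi=0$, where $\zeta=1$. This gives the gradient bound and the continuity of the gradient at $z=0$.

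Off $I$, the $C^1$ function $G$ has Laplacian $0$ or $2$ outside finitely many smooth arcs. By Green's formula it is subharmonic there. At points of $I$ it attains its global minimum, so the sub-mean inequality holds at those points too.

(iii) If $\sigma=1$, then $\zeta=2(p-1)^2/p$ is real only for real $p$, and is then nonnegative. So the negative real axis lies outside $\Omega$.

(iv) Consider

$$w(\zeta(\phi))-v(\zeta(\phi))-\epsilon\cos\{3(\alpha-\pi/8)\}\cosh3t .$$

This function is subharmonic inside $\mathbb S$ and nonpositive on $\alpha=\pi/4$. Since $w-v\le|\zeta|/2+L\le C\cosh2t$, it is nonpositive for $|t|\ge t_0$, where $t_0$ depends only on $(x,\epsilon)$. With $K^2=\zeta(it_0)$, it is also nonpositive for $\alpha=0$, $|t|\le t_0$. The maximum principle, applied at $\phi_0$, gives $w(0)\le v(0)+\epsilon$. ∎

The next lemma supplies the least favorable distribution of the correlations. The symbol $\sum^*$ denotes summation over odd $l\ge3$.

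**Lemma A.2.** *Let $x<1$, $\epsilon>0$, and $\mu\ge1$ with $L\mu^2=\log d$. Let $K$ be as in Lemma A.1(iv). There is a random variable $\nu$ with values in $\{0\}\cup\{y:\mu\le|y|\le K\mu\}$ such that*

$$d\,E\nu\ge d^{\mathcal E(x)-\epsilon}-1,\qquad d^2\sum\nolimits^*\frac{(E\nu^l)^2}{l!}\le1 .$$

*Proof.* For a real square-summable sequence $c=(c_l)$ put $h_c(z)=\sum^*c_lz^l/\sqrt{l!}$ and

$$\Delta(c)=\|c\|+d\sup_{\mu\le y\le K\mu}|y-h_c(y)|.$$

Define an entire function $p$ by $p(z^2)=1-h_c(z)/z$. Then $p(0)=1$, and the Cauchy–Schwarz inequality gives $|p(\zeta)|\le(1+\Delta(c))e^{|\zeta|/2}$. Also $|p|\le\Delta(c)/d$ on $[\mu^2,K^2\mu^2]$. Lemma A.1(iv) therefore applies to

$$w(\zeta)=\mu^{-2}\log\frac{|p(\mu^2\zeta)|}{1+\Delta(c)}.$$

Since $L\ge1$, it gives $1+\Delta(c)\ge d^{\mathcal E(x)-\epsilon}$.

Equip $\ell^2\times C[\mu,K\mu]$ with the norm $\|c\|+d\|f\|_\infty$. Then $\inf_c\Delta(c)$ is the distance from $(0,y\mapsto y)$ to the subspace $\{(c,h_c)\}$. By the Hahn–Banach and Riesz theorems, there are a sequence $\gamma$ with $\|\gamma\|\le1$ and a signed measure $\varpi$ on $[\mu,K\mu]$ of total variation at most $d$ such that

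$$\int y\,\varpi(\mathrm dy)=\inf_c\Delta(c),\qquad\int y^l\,\varpi(\mathrm dy)=\sqrt{l!}\,\gamma_l\quad(l\ge3\text{ odd}).$$

Let the law of $\nu$ be $\varpi^+/d$ plus the reflection of $\varpi^-/d$, with the remaining mass at zero. Then $d\,E\nu^l=\int y^l\,\varpi(\mathrm dy)$ for all odd $l$. ∎

To construct $g$ we use the standard cutoff method for the $\bar\partial$ equation. We need the following case of Hörmander (1990, Theorem 4.4.2). *If $\varphi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-\varphi}<\infty$, then $\bar\partial q=f$ has a solution with*

$$\int|q|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\varphi}.$$

**Lemma A.3.** *Fix $x\in(0,1]$ and $\epsilon\in(0,1/4)$. For all large $\mu$ there is an odd smooth $g$ satisfying Assumption 3.1(i), with $\sup_y(1+|y|)|k^{(l)}(y)|\le e^{C\mu^2}$ for $l\le\ell$, such that as $\mu\to\infty$,*

$$\{Eg'(Z)^2\}^{1/2}=o\big(e^{L\mathcal E(x)\mu^2}\big),\qquad\sup_{|\nu|\ge(1+\epsilon)\mu}|Ek(\nu+Z)|\le e^{-L(1-\mathcal E(x)-2\epsilon)\mu^2}.$$

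*Proof.* **The weight.** If $x<1$, put $a=0$ and $G_a=G$. If $x=1$, define for $a\in(0,1]$

$$G_a(z)=\begin{cases}|z|^2/2,&|z_1|\le a,\\ G(|z_1|-a+iz_2)+a|z_1|-a^2/2,&|z_1|\ge a.\end{cases}$$

By Lemma A.1(iii), $G_a$ is $C^1$ across $|z_1|=a$, and so it is subharmonic. In both cases $-L\le G_a\le|z|^2/2$, and $|\nabla G_a|\le C|z|$ almost everywhere on $|z|\ge4$, uniformly in $a$.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi(z)=\chi_0(\eta\log|z|)$ and

$$W=(1-\epsilon)\{\chi\cdot(G_a+L)-L\}+\frac\epsilon8(2z_2^2-z_1^2).$$

The gradient of $\chi$ is $O(\eta/|z|)$ and its Laplacian is $O(\eta^2/|z|^2)$. Both vanish for $|z|\le e^{1/\eta}$. Hence the distributional Laplacian of $W$ is at least $\epsilon/2-C\eta$. Fix $\eta$ so small that $W$ is subharmonic. If $x=1$, now fix $a=\epsilon e^{-2/\eta}$. Then

$$W\le\Big(1-\frac\epsilon2\Big)\frac{|z|^2}2,\qquad W\le C+\frac\epsilon8(2z_2^2-z_1^2), \tag{A.2}$$

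$$\chi\cdot(G_a+L)\le\epsilon\quad\text{for real }z\text{ with }|z|\ge1+\epsilon. \tag{A.3}$$

If $x=1$, we also have $W\ge|z|^2/4$ on $|z|\le a$.

**An entire function.** Let $\Phi(z)=\mu^2W(z/\mu)$. Take $\varrho=1$ if $x<1$ and $\varrho=a\mu$ if $x=1$, and put

$$J=\sup_{\varrho/2\le|z|\le\varrho}e^{-\Phi(z)}.$$

If $x<1$, continuity of $W$ gives $\log J=\{(1-\epsilon)L\mathcal E(x)+o(1)\}\mu^2$. If $x=1$, then $J\le e^{-a^2\mu^2/16}$. In both cases $J=o(e^{L\mathcal E(x)\mu^2})$.

Apply Hörmander's theorem with $\varphi=2\Phi+2\ell\log|z|$ and $f=\bar\partial\{z\chi_0(2|z|/\varrho)\}$. The solution satisfies

$$\int|q|^2|z|^{-2\ell}(1+|z|^2)^{-2}e^{-2\Phi}\le CJ^2. \tag{A.4}$$

The function $h=z\chi_0(2|z|/\varrho)-q$ is entire. Near zero $q$ is holomorphic, so (A.4) forces $h(z)=z+O(z^\ell)$. By (A.4) and the first bound in (A.2),

$$\int|z|^2|z-h|^2e^{-|z|^2}\le CJ^2+C\int_{|z|>\varrho/2}|z|^4e^{-|z|^2}=o\big(e^{2L\mathcal E(x)\mu^2}\big). \tag{A.5}$$

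For $|z|\ge\varrho+1$, the mean value inequality gives

$$|h(z)|\le CJ(1+|z|)^{\ell+2}\sup_{|z'-z|\le1}e^{\Phi(z')}. \tag{A.6}$$

Combining (A.6) with (A.2), and using the maximum principle on $|z|\le\varrho+1$, we obtain

$$|h(z)|\le\exp\big(C\mu^2+\epsilon z_2^2/2-\epsilon z_1^2/16\big)\quad\text{on }\mathbb C. \tag{A.7}$$

The function $\chi\cdot(G_a+L)$ is uniformly continuous. So for real $|\nu|\ge(1+\epsilon)\mu$, (A.3) and (A.6) give

$$|h(\nu)|\le CJe^{-\{(1-\epsilon)(L-\epsilon)-o(1)\}\mu^2}\le e^{-L(1-\mathcal E(x)-2\epsilon)\mu^2}. \tag{A.8}$$

Here the term $-\epsilon z_1^2/8$ has absorbed the polynomial factor, and we used $L>1$. Averaging $h(z)$, $-h(-z)$, $\overline{h(\bar z)}$ and $-\overline{h(-\bar z)}$ preserves the expansion at zero, (A.5), (A.7) and (A.8). So we may take $h$ odd with real coefficients.

**The function $g$.** Put $k(y)=Eh(y+iZ)$ and $g(y)=y-k(y)$. Both are real and odd. The derivative bounds follow from (A.7) and Cauchy's estimates. The mean value property gives $Ek(\nu+Z)=h(\nu)$, so (A.8) is the required bias bound.

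Write $z-h(z)=\sum_{l\ge\ell}c_lz^l$. Then $Eg^{(l)}(Z)=l!\,c_l$, which vanishes for $l<\ell$. The Hermite expansion of $g'$ gives

$$Eg'(Z)^2=\sum_l l\cdot l!\,c_l^2\le\sum_l(l+1)!\,c_l^2=\frac1\pi\int|z|^2|z-h|^2e^{-|z|^2}.$$

Now apply (A.5). ∎

## Appendix B. Proofs for Section 3

### B.1 Principal components and the pilot estimator

**Lemma B.1.** *Consider a sample $Y=F\Lambda'+U$ with $T_0\in[T/\log T,T]$ rows and $F'F=T_0I_r$. Let Assumption 2.1 hold with some fixed $M$, and let $\lambda_{\min}(\Lambda'\Lambda/N)\ge c$. Put $\Lambda^o=Y'F/T_0$, $S_y=Y'Y/T_0$ and $\kappa=1/N+1/T_0$. There is an orthogonal $H$ such that the principal components loadings satisfy*

$$\|\widetilde\Lambda-\Lambda^oH\|_{2,\infty}=O_p(\kappa\sqrt{\log N}).$$

*Moreover, $\|\Lambda^o-\Lambda\|_{2,\infty}$ and $\|S_y-\widetilde\Lambda\widetilde\Lambda'-\Sigma\|_{\max}$ are $O_p(\sqrt{\log N/T_0})$.*

*Proof.* Projection on the columns of $F$ gives $S_y=\Lambda^o\Lambda^{o\prime}+S$. Here $T_0S$ is Wishart with $T_0-r$ degrees of freedom and scale $\Sigma$, and it is independent of $\Lambda^o$.

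Gaussian and Bernstein tail bounds show that $\|\Lambda^o-\Lambda\|_{2,\infty}$ and $\|S-\Sigma\|_{\max}$ are $O_p(\sqrt{\log N/T_0})$. Applied conditionally on $\Lambda^o$, with $\|\Sigma\|_1\le M$, they also give

$$\|S\Lambda^o\|_{2,\infty}=O_p\big(1+\sqrt{N\log N/T_0}\big)=O_p(N\kappa\sqrt{\log N}).$$

The usual bound for the norm of a Gaussian matrix gives $\|S\|=O_p(N\kappa)$. Hence $\|S\|_{2,\infty}^2\le\|S\|_{\max}\|S\|=O_p(N\kappa)$.

The diagonal matrix $V=\widetilde\Lambda'\widetilde\Lambda$ contains the top eigenvalues of $S_y$, which are of exact order $N$ by Weyl's inequality. The equation $S_y\widetilde\Lambda=\widetilde\Lambda V$ reads

$$\widetilde\Lambda=\Lambda^oA+R,\qquad A=\Lambda^{o\prime}\widetilde\Lambda V^{-1},\qquad R=S\widetilde\Lambda V^{-1}.$$

We have $A'A=I_r-V^{-1}\widetilde\Lambda'S\widetilde\Lambda V^{-1}=I_r+O_p(\kappa)$. So $A=H+O_p(\kappa)$ with $H$ orthogonal. Also $\|R\|=O_p(\sqrt N\kappa)$. Substituting in $R=S\Lambda^oAV^{-1}+SRV^{-1}$ gives $\|R\|_{2,\infty}=O_p(\kappa\sqrt{\log N}+\kappa^{3/2})$. The last claim follows from $S_y-\widetilde\Lambda\widetilde\Lambda'=S+\Lambda^o\Lambda^{o\prime}-\widetilde\Lambda\widetilde\Lambda'$. ∎

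On $\mathcal P(d,\theta)$ we have $\lambda_{\min}(\Lambda'\Lambda/N)\ge M^{-2}$. Let $F_1,F_2$ be the two blocks of the rotated factor matrix. The rotated $F/\sqrt T$ is a uniformly distributed orthonormal $r$-frame, so $S_1=F_1'F_1/T_1\to I_r$ in probability.

Apply Lemma B.1 to $Y_1$, with factors $F_1S_1^{-1/2}$ and loadings $\Lambda S_1^{1/2}$. It gives an event $\mathcal G$, determined by the rotation and $Y_1$, whose probability tends to one. On $\mathcal G$ we have $\|\widetilde\Lambda_1-\Lambda H_1\|_{2,\infty}\le\tau$ for a matrix with $\|H_1\|,\|H_1^{-1}\|\le2$, and the residual covariance of $Y_1$ is entrywise within $\tau/2$ of $\Sigma$.

On $\mathcal G$, thresholding removes the entries in $S_L$ and leaves an error of at most $2\tau$ elsewhere. The entries of $I_N-P$ are $O(1/N)$, and $P\Lambda=P(\Lambda-\widetilde\Lambda_1H_1^{-1})$. Therefore, with $\Sigma^*=P\Sigma P$,

$$\|\widehat\Sigma^{-1}-\Sigma^{-1}\|_1\le Cm\tau,\quad|s_i^2-\Sigma_{ii}|\le\tau,\quad\|P\Lambda\|_{2,\infty}\le C\tau,\quad\|\Sigma^*-\Sigma\|_{\max}\le\frac CN. \tag{B.1}$$

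### B.2 Weighted convergence

**Lemma B.2.** *Let $Z_1,Z_2,\dots$ be finitely many jointly Gaussian standard vectors in $\mathbb R^n$, with $\operatorname{cov}(Z_i,Z_j)=R_{ij}I_n$. For square-integrable vector-valued functions $\psi_j$,*

$$E\Big\|\sum_j\{\psi_j(Z_j)-E\psi_j(Z_j)\}\Big\|^2\le\|R\|\sum_jE\|\psi_j(Z_j)\|^2 .$$

*Proof.* Expand in Hermite polynomials. Components of different degrees are orthogonal. In degree $l\ge1$ the covariance is given by the entrywise power $(R_{ij}^l)$. By the Schur product theorem, its norm is at most $\|R\|$. ∎

**Lemma B.3.** *Assume the conditions of Theorem 3.1. Condition on the rotation and $Y_1$, and suppose $\mathcal G$ holds. If $a,b\in\mathbb R^N$ are conditionally fixed and have bounded entries, then*

$$\Big[E\big\{\sqrt n\,N^{-1}a'(\check\Sigma-\Sigma)b\big\}^2\Big]^{1/2}\le C\mathcal R(g,\mu)+o(1).$$

*Proof.* Write $\hat u_i=\gamma_i+w_i$, where $\gamma_i$ is the $i$th column of $F_2\Lambda'P$. By (B.1), $\|\gamma_i\|\le C\log^2T$. The $w_i$ are centered Gaussian vectors with $\operatorname{cov}(w_i,w_j)=\Sigma^*_{ij}I_n$, and $\|\Sigma^*\|\le M$. The Gaussian Poincaré inequality states that

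$$\operatorname{var}\varphi(w_1,\dots,w_N)\le M\sum_iE\|\nabla_{w_i}\varphi\|^2. \tag{B.2}$$

Put $\delta=T^{-c_0/2}$, so that $\delta^{n_0}\le N^{-2}$. The diagonal entries of $\check\Sigma-\Sigma$ contribute a mean $O(\delta)$ by (B.1), and a variance $O(1/N)$ by (B.2). It remains to study $A/N$, where

$$A=\sum_{i<j}c_{ij}\{g(X_{ij})-\nu_{ij}\},\qquad\nu_{ij}=\frac{\sqrt n\,\Sigma_{ij}}{s_is_j},$$

and the coefficients $c_{ij}=(a_ib_j+a_jb_i)s_is_j$ are bounded.

**Conditional distributions.** Let $E_i$ denote expectation given $w_i$. For $j\ne i$ write

$$w_j=\beta_{ij}w_i+\omega_{ij}Z_j,\qquad\beta_{ij}=\Sigma^*_{ij}/\Sigma^*_{ii},\qquad\omega_{ij}^2=\Sigma^*_{jj}-\beta_{ij}\Sigma^*_{ij}.$$

By (B.1) and $\lambda_{\min}(\Sigma)\ge1/M$, we have $\omega_{ij}\ge c$. The conditional covariance matrix has norm at most $M$. So the $Z_j$, which are independent of $w_i$, satisfy Lemma B.2 with $\|R\|\le C$.

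Given $w_i$, the variable $X_{ij}$ is exactly normal, with mean and standard deviation

$$\tilde\nu_{ij}=\frac{\hat u_i'(\gamma_j+\beta_{ij}w_i)}{\sqrt n\,s_is_j},\qquad\tilde s_{ij}=\frac{\omega_{ij}\|\hat u_i\|}{\sqrt n\,s_is_j}.$$

Outside an event of probability at most $e^{-c\log^2T}$, determined by $w_i$, we have $|\|w_i\|^2/(n\Sigma^*_{ii})-1|\le\log T/\sqrt T$ and $\max_j|w_i'\gamma_j|\le C\log^3T$. All the variables below have polynomially bounded moments, so this event contributes less than any power of $1/T$ to their expectations. Off this event,

$$\tilde\nu_{ij}=\nu_{ij}(1+O(\delta))+O(\delta),\qquad\tilde s_{ij}^2=1-\rho_{ij}^2+O(\delta). \tag{B.3}$$

For $(i,j)\in S_L$, it follows that $|\tilde\nu_{ij}|+|\tilde s_{ij}-1|=O(\delta)$. For $l\le2$, expand $g^{(l)}(\tilde\nu_{ij}+\tilde s_{ij}Z)$ around $Z$ to order $n_0-1$. By Gaussian integration by parts, the expectation of each term is a linear combination of the numbers $Eg^{(l')}(Z)$ with $l'\le2n_0$. These vanish by Assumption 3.1(i). Bounding the remainder by Assumption 3.1(ii), we get

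$$|E_ig^{(l)}(X_{ij})|\le T^{o(1)}N^{-2},\qquad l=0,1,2,\quad(i,j)\in S_L. \tag{B.4}$$

**The mean.** By (B.4) and Assumption 2.2(iii), the pairs in $S_L$ contribute at most $T^{o(1)}+CNT^{-1/4}$ to $|EA|$.

For $(i,j)\in S_U$, write $g(X_{ij})=X_{ij}-k(X_{ij})$. By (B.1),

$$EX_{ij}-\nu_{ij}=\frac{\gamma_i'\gamma_j+n(\Sigma^*_{ij}-\Sigma_{ij})}{\sqrt n\,s_is_j}=O(\delta).$$

If $|\rho_{ij}|\le T^{-1/4}$, then (B.3) and the condition on $\mu$ give $|\tilde\nu_{ij}|\ge\mu$ and $\tilde s_{ij}=1+O(\delta)$. Hence

$$|E_ik(X_{ij})|\le\sup_{|\nu|\ge\mu}|Ek(\nu+Z)|+\delta T^{o(1)}.$$

If $|\rho_{ij}|>T^{-1/4}$, then $|\tilde\nu_{ij}|\ge T^{1/4}/2$, and the decay of $k$ gives $|E_ik(X_{ij})|\le T^{-1/4+o(1)}$. There are at most $Nd$ pairs in $S_U$, and $d=T^{o(1)}$. Therefore

$$N^{-1}|EA|\le Cd\sup_{|\nu|\ge\mu}|Ek(\nu+Z)|+o(1).$$

**The variance.** We have

$$\nabla_{w_i}A=\sum_{j\ne i}\frac{c_{ij}}{s_is_j}\psi_{ij},\qquad\psi_{ij}=\frac{g'(X_{ij})\,\hat u_j}{\sqrt n}.$$

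Lemma B.2, applied given $w_i$, yields

$$E\|\nabla_{w_i}A\|^2\le C\sum_jE\|\psi_{ij}\|^2+CE\Big(\sum_j\|E_i\psi_{ij}\|\Big)^2 .$$

Each pair has $E\|\psi_{ij}\|^2\le T^{o(1)}$. So the at most $m$ pairs of row $i$ in $S_U$ contribute at most $m^2T^{o(1)}=o(N)$.

Now let $(i,j)\in S_L$. We have $\|\hat u_j\|^2\le Cn$ except with exponentially small probability, and $g'^2$ is Lipschitz with constant $T^{o(1)}$. So (B.3) gives

$$E\|\psi_{ij}\|^2\le CEg'(Z)^2+\delta T^{o(1)}.$$

Integration by parts in $Z_j$ gives

$$\sqrt n\,E_i\psi_{ij}=(\gamma_j+\beta_{ij}w_i)\,E_ig'(X_{ij})+\frac{\omega_{ij}^2\,\hat u_i}{\sqrt n\,s_is_j}\,E_ig''(X_{ij}).$$

By (B.4), $\|E_i\psi_{ij}\|\le T^{o(1)}N^{-2}$. Substituting in (B.2), we conclude that $N^{-2}\operatorname{var}A\le CEg'(Z)^2+o(1)$. ∎

### B.3 Proof of Theorem 3.1

Put $R=\widehat\Xi-\Sigma^{-1}\widetilde\Lambda$. Definition (3.1) gives the identity

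$$\widehat Q=N^{-1}\widetilde\Lambda'\Sigma^{-1}\widetilde\Lambda-N^{-1}R'\Sigma R-N^{-1}\widehat\Xi'(\check\Sigma-\Sigma)\widehat\Xi .$$

The columns of $\Lambda^o-\Lambda$ are independent $N(0,\Sigma/T)$. Hence $N^{-1}\Lambda^{o\prime}\Sigma^{-1}\Lambda^o=Q+O_p((NT)^{-1/2}+T^{-1})$. By Lemma B.1, the first term is therefore $H'QH+o_p(T^{-1/2})$.

By (B.1) and Lemma B.1, $\|P\widetilde\Lambda\|_F=O_p(\sqrt N\tau)$, and so $\|R\|_F=O_p(\sqrt Nm\tau)$. The second term is thus $O_p(m^2\tau^2)=o_p(T^{-1/2})$.

For the third term, write

$$\widehat\Xi=(\widehat\Sigma^{-1}\widetilde\Lambda_1)\widehat K,\qquad\widehat K=(\widetilde\Lambda_1'\widetilde\Lambda_1)^{-1}\widetilde\Lambda_1'\widetilde\Lambda=O_p(1).$$

The columns of $\widehat\Sigma^{-1}\widetilde\Lambda_1$ depend only on $Y_1$ and have bounded entries on $\mathcal G$. Lemma B.3 shows that this term is $T^{-1/2}\{O_p(\mathcal R)+o_p(1)\}$.

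The eigenvalues of $Q$ are separated by $1/M$. Hence $\|\widehat O-H'D\|\le C\|\widehat Q-H'QH\|$ for some sign matrix $D$. Together with $\|\widetilde\Lambda-\Lambda^oH\|_{2,\infty}=o_p(T^{-1/2})$, this proves the theorem. ∎

### B.4 Proof of Theorems 3.2 and 3.3

For Theorem 3.2, fix $b$ with $1<b<\liminf\theta/\theta_*$, and put

$$\mu_1=\min\{\sqrt T\theta,\ b\sqrt T\theta_*+(\log T)^{1/4}\}.$$

Then $\mu_1\to\infty$, $\mu_1^2=o(\log T)$, and eventually $\log d\le\pi\mu_1^2/(2b^2)$. Take $g$ from Lemma A.3 with $x=1$ and $\mu=(1-2\epsilon)\mu_1$. It satisfies Assumption 3.1, and $(1+\epsilon)\mu\le(1-\epsilon)\sqrt T\theta$. Moreover,

$$\mathcal R(g,(1+\epsilon)\mu)\le o(1)+\exp\Big\{\frac\pi2\mu_1^2\big(b^{-2}-(1-2\epsilon)^3\big)\Big\}.$$

This tends to zero if $\epsilon$ is small. Apply Theorem 3.1.

For Theorem 3.3 with $x>0$, use Lemma A.3 with $x'=(1-3\epsilon)x$ in place of $x$, and with $\mu=x'\sqrt T\theta_*$. Then $L\mu^2=\log d$, Assumption 3.1 holds, and eventually $(1+\epsilon)\mu\le(1-\epsilon)\sqrt T\theta$. The lemma gives

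$$\mathcal R(g,(1+\epsilon)\mu)\le2d^{\mathcal E(x')+2\epsilon}.$$

The claim follows from Theorem 3.1, the continuity of $\mathcal E$, and $\mathcal L_2(\Lambda^o,\Lambda)=O_p(T^{-1/2})$.

Finally, any one fixed function from Lemma A.3 has $\mathcal R(g,0)=O(d)$. This proves the last assertion of Theorem 3.3 and the case $x=0$. ∎

## Appendix C. Proofs for Section 4

### C.1 A reduction to moments

**Lemma C.1.** *Put $T'=T+T^{2/3}$. Let $\nu$ take values in $\{0\}\cup\{y:\sqrt{T'}\theta\le|y|\le\bar\mu\}$, where $\bar\mu^2=o(\log T)$. Suppose that $\Delta=d\,E\nu\ge c$ and $d^2\sum^*(E\nu^l)^2/l!\le\alpha^2$, with $\alpha$ fixed. Then*

$$\liminf_{T\to\infty}\ \inf_{\widehat\Lambda}\ \sup_{\mathcal P(d,\theta)}\Pr\Big(\mathcal L_2(\widehat\Lambda,\Lambda)\ge\frac\Delta{4\sqrt T}\Big)\ge\frac12-\alpha .$$

*The same holds with $\Lambda^o$ in place of $\Lambda$.*

*Proof.* **Step 1: two priors.** In this appendix $n=d\lfloor N/(rd)\rfloor$. Form $r$ blocks of $n$ series. Let $\Lambda^*$ have rows $a_ke_k'$ in block $k$, where $a_k=\sqrt{r+1-k}$ and $e_k$ is the $k$th unit vector. The remaining $o(N)$ rows are zero.

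Fix $F^0$ with $F^{0\prime}F^0=TI_r$, and put

$$F^*=F^0+\eta\,\xi e_2',\qquad\xi\sim N(0,I_T),\qquad\eta^2=T^{-(1+c_0)/2}.$$

Define a random vector $b^0\in\mathbb R^n$ as follows. Split the coordinates into $d$ equal groups. Independently in each group, choose one coordinate uniformly and give it an independent copy of $\nu/\sqrt{T'}$. The other coordinates are zero. Then $Eb^0=\delta\mathbf 1$, where $\delta=\Delta/(n\sqrt{T'})$.

Under the prior $\pm$, the $n\times n$ matrix $B$ has independent rows $b_i'$. Each $b_i$ is zero with probability $1/2$, and is otherwise a copy of $\pm b^0$. The errors of block 1 form a $T\times n$ standard Gaussian matrix $V$. Those of the $i$th series of block 2 are

$$Vb_i+(1-\|b_i\|^2)^{1/2}\varepsilon_i. \tag{C.1}$$

The $\varepsilon_i$ and all remaining errors are independent standard Gaussian vectors. The data are $Y=F^*\Lambda^{*\prime}+U$.

Thus $\Sigma$ has unit diagonal. Its nonzero off-diagonal entries are those of $B$ and $B'$ between blocks 1 and 2, and those of $BB'$ within block 2. Let $S_U$ consist of the nonzero entries of $B$ and $B'$. There are at most $2nd\le Nd$ of them, each of size at least $\theta$.

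The number of nonzero entries in a column of $B$ is binomial with mean at most $d$. With probability tending to one, all these numbers are at most $d\log^2T$. In that case $\|B\|_1+\|B'\|_1\le T^{-1/2+o(1)}$ and $\|BB'\|_1\le T^{-1+o(1)}$. So $\Sigma$ satisfies Assumptions 2.1 and 2.2.

**Step 2: the identified loadings.** Let $S=F^{*\prime}F^*/T$, so that $S=I_r+o_p(T^{-1/2})$. Expanding $\Sigma^{-1}$ around the identity gives

$$\frac1NS^{1/2}\Lambda^{*\prime}\Sigma^{-1}\Lambda^*S^{1/2}=\frac nN\Big\{\operatorname{diag}(a_k^2)-a_1a_2\frac{\mathbf 1'B\mathbf 1}n(e_1e_2'+e_2e_1')\Big\}+o_p(T^{-1/2}).$$

Let $O$ be the eigenvector matrix of the left side, with signs chosen so that it is near $I_r$. Put $F=F^*S^{-1/2}O$ and $\Lambda=\Lambda^*S^{1/2}O$. Then $F\Lambda'=F^*\Lambda^{*\prime}$. Since $M\ge2r$, the triple $(F,\Lambda,\Sigma)$ belongs to $\mathcal P(d,\theta)$ with probability tending to one.

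By Chebyshev's inequality, $\mathbf 1'B\mathbf 1/n=\pm\Delta/(2\sqrt{T'})+o_p(T^{-1/2})$. Since $a_1^2-a_2^2=1$ and $\Delta\le T^{o(1)}$, first-order perturbation gives $O=O_\pm+o_p(T^{-1/2})$, where

$$O_\pm=I_r\pm\frac{a_1a_2\Delta}{2\sqrt{T'}}(e_1e_2'-e_2e_1').$$

Therefore $\mathcal L_2(\Lambda,AO_\pm)=o_p(T^{-1/2})$ with $A=\Lambda^*$.

For the oracle, note that $\eta\|Y'\xi\|/(T\sqrt N)=O_p(\eta T^{-1/2}+\eta^2)=o_p(T^{-1/2})$. Hence $\mathcal L_2(\Lambda^o,AO_\pm)=o_p(T^{-1/2})$ with the observable matrix $A=Y'F^0/T$, which satisfies $N^{-1/2}\|A-\Lambda^*\|_F=o_p(1)$.

In both cases $\mathcal L_2(AO_+,AO_-)\ge\Delta/\sqrt T$ with probability tending to one. An estimator with loss below $\Delta/(4\sqrt T)$ thus identifies the prior, by choosing the nearer of $AO_+$ and $AO_-$. It suffices to show that the two marginal laws of $Y$ are within $\sqrt2\alpha+o(1)$ in total variation.

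**Step 3: the factor absorbs the first moment.** Under the prior $+$, put $\tilde\xi=\xi+\delta V\mathbf 1/(a_2\eta)$. The $i$th series of block 2 equals

$$a_2(F^0e_2+\eta\tilde\xi)+V(b_i-\delta\mathbf 1)+(1-\|b_i\|^2)^{1/2}\varepsilon_i,$$

and no other block involves $\xi$. We make two changes.

First, replace $\tilde\xi$ by an independent standard Gaussian vector. The Kullback–Leibler cost is

$$\frac{\delta^2nT}{2a_2^2\eta^2}\le\frac{\Delta^2}{n\eta^2}\to0.$$

Second, replace $\|b_i\|^2$ by $\|b_i-\delta\mathbf 1\|^2$. This changes $nT$ variances by at most $T^{o(1)}/(nT)$ each, so its cost also tends to zero.

After these changes, both laws have the form of Step 1, with independent rows $b_i\sim\Pi_\pm$ in (C.1), where

$$\Pi_+=\tfrac12\operatorname{law}(b^0-\delta\mathbf 1)+\tfrac12\operatorname{law}(-\delta\mathbf 1),\qquad\Pi_-=\tfrac12\operatorname{law}(-b^0)+\tfrac12\operatorname{law}(0).$$

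These two distributions have the same mean $-\delta\mathbf 1/2$.

**Step 4: the higher moments.** Let $p_b$ be the likelihood ratio of $(V,\,Vb+(1-\|b\|^2)^{1/2}\varepsilon)$ with respect to $b=0$. A Gaussian integral, familiar from lower bounds for sparse covariances (Cai and Zhou 2012), gives

$$E_0\,p_bp_{\tilde b}=(1-b'\tilde b)^{-T}=Ee^{\Gamma b'\tilde b},\qquad\Gamma\sim\operatorname{Gamma}(T,1). \tag{C.2}$$

Indeed, for one observation with covariances $I+A_1$ and $I+A_2$, the integral is $\det(I-A_1A_2)^{-1/2}$. Here the determinant is $(1-b'\tilde b)^2$.

Let $p_\pm=\int p_b\,\Pi_\pm(\mathrm db)$, and note that $p_-\ge1/2$. Given $V$, the $n$ vectors (C.1) are independent. Squared Hellinger distance is subadditive over products and does not increase under mappings. So the squared total variation distance between the two laws of $Y$ is at most

$$nE_0(\sqrt{p_+}-\sqrt{p_-})^2\le2nE_0(p_+-p_-)^2=2nE\mathcal K(\Gamma). \tag{C.3}$$

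Here, with $\Pi=\Pi_+-\Pi_-$,

$$\mathcal K(s)=\iint e^{sb'\tilde b}\,\Pi(\mathrm db)\Pi(\mathrm d\tilde b)=\sum_l\frac{s^l}{l!}\Big\|\int b^{\otimes l}\,\Pi(\mathrm db)\Big\|^2 .$$

The function $\mathcal K$ is nondecreasing on $[0,\infty)$. Also $\mathcal K(s)\le4e^{\kappa s}$, where $\kappa\le T^{-1+o(1)}$ bounds $\|b\|^2$ on the supports. By the Cauchy–Schwarz inequality and $\Pr(\Gamma>T')\le e^{-cT^{1/3}}$,

$$E\mathcal K(\Gamma)\le\mathcal K(T')+4(1-2\kappa)^{-T/2}e^{-cT^{1/3}/2}=\mathcal K(T')+o(1/n).$$

Each of the four components of $\Pi$ is the law of $\iota b^0-\jmath\delta\mathbf 1$, with $\iota\in\{-1,0,1\}$ and $\jmath\in\{0,1\}$. For independent draws $b,\tilde b$ from two such components,

$$T'b'\tilde b=X+R,\qquad X=\iota\tilde\iota\,T'b^{0\prime}\tilde b^0,\qquad|R|\le T^{o(1)}/n.$$

In each group the two chosen coordinates coincide with probability $d/n$. With $\tilde\nu$ an independent copy of $\nu$, it follows that

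$$Ee^X=\Big\{1+\frac dn\big(Ee^{\iota\tilde\iota\nu\tilde\nu}-1\big)\Big\}^d,\qquad E|e^X-1|\le\Big(1+\frac dne^{\bar\mu^2}\Big)^d-1\le\frac{T^{o(1)}}n .$$

Hence $Ee^{X+R}=Ee^X+ER+O(T^{o(1)}/n^2)$, that is,

$$Ee^{T'b'\tilde b}=1+T'(Eb)'(E\tilde b)+\frac{d^2}n\sum_{l\ge2}(\iota\tilde\iota)^l\frac{(E\nu^l)^2}{l!}+O\Big(\frac{T^{o(1)}}{n^2}\Big).$$

Now sum over pairs of components with their signed weights. The constant terms cancel. The linear terms cancel because $\Pi_+$ and $\Pi_-$ have the same mean. The $l$th term receives the weight $\{1-(-1)^l\}^2/4$. Therefore

$$n\mathcal K(T')=d^2\sum\nolimits^*\frac{(E\nu^l)^2}{l!}+o(1)\le\alpha^2+o(1).$$

Together with (C.3), this completes the proof. ∎

To justify Remark 4.1, delete the off-diagonal entries of $BB'$ from $\Sigma$. On the event of Step 1, the Kullback–Leibler cost is at most $CTN\|BB'\|^2\le NT^{-1+o(1)}$. This tends to zero if $N\le T^{1-c}$. The expansions in Step 2 are unchanged.

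### C.2 Proof of Theorem 4.1

We may assume $\epsilon<\mathcal E(x)$. Choose $x'\in(x,1)$ with $\mathcal E(x')>\mathcal E(x)-\epsilon/3$. Apply Lemma A.2 with $x'$, $\epsilon/3$ and $\mu=x'\sqrt T\theta_*$. For large $T$ we have $\mu\ge\sqrt{T'}\theta$, and $(K\mu)^2=o(\log T)$.

Replace $\nu$ by zero with probability $1-\alpha$. Lemma C.1 then applies with

$$\Delta\ge\alpha\big(d^{\mathcal E(x)-2\epsilon/3}-1\big),$$

which eventually exceeds $4d^{\mathcal E(x)-\epsilon}$. Let $\alpha\downarrow0$. ∎

### C.3 Proof of Theorems 4.2 and 4.3

For Theorem 4.2 it suffices to treat the subclass $d=2$. Fix a constant $\mu>\sup_T\sqrt{T'}\theta$. Let $\nu=\mu$ with probability $p$ and $\nu=0$ otherwise, where $p>0$ is fixed and $4p^2\sinh(\mu^2)\le1/16$. Apply Lemma C.1 with $\alpha=1/4$ and $\Delta=2p\mu$.

For Theorem 4.3 take $F=F^0$ and $\Lambda=\Lambda^*$. Compare $\Sigma=I_N$ with the matrix that has one additional correlation $\theta$, between series $1$ and a uniformly chosen series $j\in\{2,\dots,n\}$. Both series lie in block 1, so $Q$ stays diagonal and all these parameters belong to $\mathcal P(d,\theta)$. By (C.2), the chi-square divergence of the mixture from the null is

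$$\frac{(1-\theta^2)^{-T}-1}{n-1}\to0.$$

So no procedure can consistently decide even whether $\Sigma$ is diagonal. ∎
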